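# A short convergence proof for adaptive inertial Yosida approximation algorithms for split variational inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Dilshad, Akram, Nasiruzzaman, Filali and Khidir that their inertial Yosida approximation algorithm converges strongly to the minimum norm common solution of a split variational inclusion and a nonexpansive fixed point problem in real Hilbert spaces. No hypothesis is added: the operators are maximal monotone, a common solution exists, the Yosida parameters exceed $1/2$, the inertial displacements are summable, and the weights satisfy $\psi_n\to0$, $\sum\psi_n=\infty$ and $\liminf(1-\varphi_n-\psi_n)\varphi_n>0$. The proof needs no preliminary bound on the iterates, no variational characterization of the projection, and no division into monotone and nonmonotone cases. It also avoids a step of the original proof that the hypotheses do not justify. A brief proof of the companion weak convergence theorem is included.

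**Keywords:** split variational inclusion; fixed point problem; Yosida approximation; minimum norm solution; weak convergence; strong convergence

**Mathematics Subject Classification:** 47H05, 47H09, 47J25

---

## 1. Introduction

The split feasibility problem of Censor and Elfving [8] asks for a point of one convex set whose image under a linear map lies in another. Replacing the sets by zero sets of monotone operators gives the split variational inclusion problem (SVIP), a case of the model of Moudafi [16]:

$$\text{Find } x^*\in H_1 \text{ such that } 0\in M_1(x^*) \text{ and } 0\in M_2(Bx^*). \tag{1.1}$$

Here $H_1,H_2$ are real Hilbert spaces, $M_i:H_i\to2^{H_i}$ is maximal monotone, and $B:H_1\to H_2$ is bounded and linear, with adjoint $B^*$. Byrne et al. [7] treated (1.1) by a resolvent iteration. Kazmi and Rizvi [12] added the fixed point problem (FPP) $Tx^*=x^*$ for a nonexpansive mapping $T$. Both methods use a step size that depends on $\|B\|$.

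Dilshad et al. [9] combined a self-adaptive step size $\eta_n$, in the spirit of López et al. [14], with inertial extrapolation [1] and the Yosida approximations $J^{M_i}_{\mu_i}$:

$$\begin{cases}u_n=z_n+\phi_n(z_n-z_{n-1}),\\ v_n=u_n-\eta_n[J^{M_1}_{\mu_1}(u_n)+B^*J^{M_2}_{\mu_2}(Bu_n)],\\ z_{n+1}=(1-\varphi_n-\psi_n)v_n+\varphi_nTv_n.\end{cases} \tag{1.2}$$

Their main result [9, Theorem 3.2] states that, under the assumptions recalled in Section 3, $z_n$ converges strongly to the common solution $s^*$ of least norm.

Scheme (1.2) is a Halpern-type iteration [11] anchored at the origin. The usual analysis of such a scheme bounds $\|z_{n+1}-s^*\|^2$ by an expression containing $\langle -s^*,z_{n+1}-s^*\rangle$. Besides demiclosedness, it requires:

- **(a)** a separate proof that the iterates are bounded;
- **(b)** convexity of the solution set and the variational inequality for the projection;
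- **(c)** a special subsequence that controls the whole sequence;
- **(d)** Xu's lemma on real sequences [20], or a refinement of it.

In [9], item (c) is a division into two cases based on Maingé's lemma [15]. That analysis can be moved into a scalar lemma, as in Saejung and Yotkaew [18], or into a general convergence theorem [2, 3]. Barros et al. [4] recently used another scalar lemma for the same purpose in $\mathbb R^n$. These tools shorten an application, but their own proofs contain the corresponding work.

The most economical approach known to us, and the closest to ours, is the one associated with Wang and Xu [19]. One subtracts the residual divided by $\psi_n$ from the inner product term, shows that the difference has a finite upper limit, and passes to a subsequence attaining it. This removes the two cases, but keeps (a), (b), (d) and a lighter form of (c).

The proof below removes (a), (b) and (c), and reduces (d) to iterating one linear inequality. We retain two negative terms that are discarded in [9, (3.21)], so that $\|s^*\|^2-\|z_{n+1}\|^2$ takes the place of the inner product. Any index at which the desired one-step estimate fails then satisfies

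$$\|z_{n+1}\|^2+\frac{c}{\psi_n}\big(\|u_n-v_n\|^2+\|v_n-Tv_n\|^2\big)<\|s^*\|^2-\varepsilon^2$$

for fixed $c,\varepsilon>0$. This single inequality supplies boundedness, vanishing residuals and a norm below $\|s^*\|$. Infinitely many failures would therefore produce a solution of smaller norm than $s^*$.

The argument also closes a gap. The passage from (3.36) to (3.37) in [9] needs $\phi_n\|z_n-z_{n-1}\|/\psi_n\to0$ along Maingé's indices. Section 4 shows that the hypotheses do not imply this. Our proof does not use this ratio, so the theorem holds as it was stated.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use three basic facts: bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and the norm is weakly lower semicontinuous. For $x,y,w\in H$ and $\zeta+\xi+\varsigma=1$, expanding the inner products gives

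$$\begin{aligned}\|\zeta x+\xi y+\varsigma w\|^2={}&\zeta\|x\|^2+\xi\|y\|^2+\varsigma\|w\|^2\\&-\zeta\xi\|x-y\|^2-\zeta\varsigma\|x-w\|^2-\xi\varsigma\|y-w\|^2.\end{aligned} \tag{2.1}$$

**Definition 2.1.** A mapping $T:H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. For $\tau>0$, a mapping $F:H\to H$ is *$\tau$-inverse strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\tau\|Fx-Fy\|^2$ for all $x,y$.

**Definition 2.2.** Let $M:H\to2^H$ be maximal monotone and $\lambda>0$. By Minty's theorem (see [5]), the *resolvent* $R^M_\lambda=(I+\lambda M)^{-1}$ is single-valued and defined on all of $H$. The *Yosida approximation* is $J^M_\lambda=\lambda^{-1}(I-R^M_\lambda)$.

The next two lemmas are classical [5], the second being a form of Browder's demiclosedness principle [6]. We include their proofs.

**Lemma 2.1.** *The mapping $J^M_\lambda$ is $\lambda$-inverse strongly monotone, and its zero set is $M^{-1}(0)$. If $T$ is nonexpansive, then $I-T$ is $\frac12$-inverse strongly monotone.*

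*Proof.* Write $J=J^M_\lambda$ and $R=R^M_\lambda$. Since $x=Rx+\lambda Jx$ and $Jx\in M(Rx)$, monotonicity gives

$$\langle Jx-Jy,x-y\rangle-\lambda\|Jx-Jy\|^2=\langle Jx-Jy,Rx-Ry\rangle\ge0.$$

Moreover, $Jx=0\iff Rx=x\iff0\in M(x)$. For $F=I-T$,

$$2\langle Fx-Fy,x-y\rangle-\|Fx-Fy\|^2=\|x-y\|^2-\|Tx-Ty\|^2\ge0.\qquad\square$$

**Lemma 2.2.** *If $F$ is $\tau$-inverse strongly monotone, $x_k\rightharpoonup x$ and $Fx_k\to0$, then $Fx=0$.*

*Proof.* We have $\tau\|Fx_k-Fx\|^2\le\langle Fx_k,x_k-x\rangle-\langle Fx,x_k-x\rangle\to0$. Hence $Fx=\lim Fx_k=0$. $\square$

## 3. Main results

We first recall the setting and the two algorithms of [9].

**Assumption 3.1.**

**(A₁)** $M_1$ and $M_2$ are maximal monotone, $B$ is bounded and linear, and the solution set $\Theta$ of (1.1) is nonempty.

**(A₂)** $T:H_1\to H_1$ is nonexpansive and $\Omega:=\operatorname{Fix}(T)\cap\Theta\neq\emptyset$.

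Fix $\mu_1,\mu_2$ with $\mu:=\min\{\mu_1,\mu_2\}>\frac12$, and write $J_i=J^{M_i}_{\mu_i}$. By Lemma 2.1,

$$\Theta=\{x\in H_1:J_1x=0,\ J_2Bx=0\}.$$

For $u\in H_1$, put

$$G(u)=J_1u+B^*J_2Bu,\qquad r(u)=\|J_1u\|^2+\|J_2Bu\|^2,\qquad Su=u-\eta(u)G(u),$$

where $\eta(u)=r(u)/\|G(u)\|^2$ if $G(u)\ne0$, and $\eta(u)=0$ otherwise. The step size in (1.2) is $\eta_n=\eta(u_n)$.

**Algorithm 3.1.**

*Step 0.* Take $z_0,z_1\in H_1$, $\phi\in[0,1)$, and $\delta_n>0$ with $\sum\delta_n<\infty$.

*Step 1.* For $n\ge1$, let $\bar\phi_n=\min\{\delta_n/\|z_n-z_{n-1}\|,\phi\}$ if $z_n\ne z_{n-1}$, and $\bar\phi_n=\phi$ otherwise. Choose $\phi_n\in[0,\bar\phi_n]$ and set

$$u_n=z_n+\phi_n(z_n-z_{n-1}),\qquad z_{n+1}=Su_n.$$

**Algorithm 3.2.**

*Step 0.* In addition to the data of Algorithm 3.1, take $\varphi_n,\psi_n\in(0,1)$ with

$$\psi_n\to0,\qquad\sum_{n=1}^\infty\psi_n=\infty,\qquad\liminf_{n\to\infty}(1-\varphi_n-\psi_n)\varphi_n>0. \tag{3.1}$$

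*Step 1.* For $n\ge1$, form $u_n$ as in Algorithm 3.1 and set

$$v_n=Su_n,\qquad z_{n+1}=(1-\varphi_n-\psi_n)v_n+\varphi_nTv_n.$$

**Remark 3.1.** These conditions cover those of [9], where $0<\phi_n<\bar\phi_n$ and the lower limit in (3.1) is a limit. The theorems concern infinite sequences, so we omit the stopping tests. The only property of the inertial step that we use is

$$\|u_n-z_n\|\le\delta_n. \tag{3.2}$$

The first part of the next lemma is the usual estimate for a self-adaptive step; compare [14] and [9, (3.14)].

**Lemma 3.1.** *Suppose that* (A₁) *holds.*

*(i) For all $u\in H_1$ and $p\in\Theta$,*

$$\|Su-p\|^2\le\|u-p\|^2-(2\mu-1)\|u-Su\|^2.$$

*(ii) If $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$, then $x\in\Theta$.*

*Proof.* Write $G,r,\eta$ for their values at $u$. By Lemma 2.1,

$$\langle G,u-p\rangle=\langle J_1u,u-p\rangle+\langle J_2Bu,Bu-Bp\rangle\ge\mu r.$$

In particular, $G=0$ forces $r=0$. Thus $\eta\|G\|^2=r$ always holds, and $\|u-Su\|^2=\eta r$. Now (i) follows from

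$$\|Su-p\|^2=\|u-p\|^2-2\eta\langle G,u-p\rangle+\eta r\le\|u-p\|^2-(2\mu-1)\eta r.$$

By the Cauchy–Schwarz inequality, $\|G\|^2\le(1+\|B\|^2)r$. Since $r^2=\|G\|^2\|u-Su\|^2$, we get $r\le(1+\|B\|^2)\|u-Su\|^2$. In (ii), therefore, $J_1x_k\to0$ and $J_2Bx_k\to0$. As $Bx_k\rightharpoonup Bx$, Lemma 2.2 gives $J_1x=0$ and $J_2Bx=0$. $\square$

The weak convergence theorem now follows by Opial's argument [17]. It is not used in the proof of Theorem 3.2.

**Theorem 3.1** ([9, Theorem 3.1]). *Under* (A₁), *the sequence $\{z_n\}$ of Algorithm 3.1 converges weakly to a point of $\Theta$.*

*Proof.* For $p\in\Theta$, Lemma 3.1(i) and (3.2) give

$$\|z_{n+1}-p\|\le\|u_n-p\|\le\|z_n-p\|+\delta_n.$$

Hence $\|z_n-p\|+\sum_{k\ge n}\delta_k$ is nonincreasing, so $\|z_n-p\|$ and $\|u_n-p\|$ have the same finite limit. Lemma 3.1(i) then yields $u_n-Su_n\to0$. By (3.2) and Lemma 3.1(ii), every weak subsequential limit of the bounded sequence $\{z_n\}$ lies in $\Theta$. If $p,q$ are two such limits, then

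$$2\langle z_n,p-q\rangle=\|z_n-q\|^2-\|z_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. $\square$

**Theorem 3.2** ([9, Theorem 3.2]). *Under Assumption 3.1, the sequence $\{z_n\}$ of Algorithm 3.2 converges strongly to $P_\Omega(0)$, the unique element of least norm in $\Omega=\operatorname{Fix}(T)\cap\Theta$.*

*Proof.* By Lemmas 2.1 and 2.2, $\Omega$ is weakly sequentially closed. It therefore has an element of least norm, namely a weak subsequential limit of a minimizing sequence. Let $s^*$ be any such element. We show that $z_n\to s^*$, which also proves uniqueness.

*Step 1: The basic inequality.* Put

$$\alpha_n=1-\varphi_n-\psi_n,\qquad d_n=\|u_n-v_n\|^2+\|v_n-Tv_n\|^2.$$

By (3.1), there is $c>0$ such that $\alpha_n\varphi_n\ge c$ and $(1-\psi_n)(2\mu-1)\ge c$ for all large $n$. We consider only such $n$; in particular, $\alpha_n>0$. Identity (2.1), applied to $v_n-s^*$, $Tv_n-s^*$ and $-s^*$, reads

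$$\begin{aligned}\|z_{n+1}-s^*\|^2={}&\alpha_n\|v_n-s^*\|^2+\varphi_n\|Tv_n-s^*\|^2-\alpha_n\varphi_n\|v_n-Tv_n\|^2\\&+\psi_n\big(\|s^*\|^2-\alpha_n\|v_n\|^2-\varphi_n\|Tv_n\|^2\big).\end{aligned}$$

Convexity of the squared norm gives $\|z_{n+1}\|^2\le\alpha_n\|v_n\|^2+\varphi_n\|Tv_n\|^2$. Using also $\|Tv_n-s^*\|\le\|v_n-s^*\|$ and Lemma 3.1(i), we obtain

$$\|z_{n+1}-s^*\|^2\le(1-\psi_n)\|u_n-s^*\|^2+\psi_n\big(\|s^*\|^2-\|z_{n+1}\|^2\big)-c\,d_n. \tag{3.3}$$

*Step 2: Use of minimality.* Fix $\varepsilon>0$. We claim that, for all large $n$,

$$\|z_{n+1}-s^*\|^2\le(1-\psi_n)\|u_n-s^*\|^2+\psi_n\varepsilon^2. \tag{3.4}$$

Otherwise, by (3.3), infinitely many $n$ satisfy

$$\|z_{n+1}\|^2+\frac{c\,d_n}{\psi_n}<\|s^*\|^2-\varepsilon^2. \tag{3.5}$$

Along these indices, $z_{n+1}$ is bounded and $d_n\le\psi_n\|s^*\|^2/c\to0$. Along a further subsequence, $z_{n+1}\rightharpoonup x$ with $\|x\|^2\le\|s^*\|^2-\varepsilon^2$. Since

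$$(1-\psi_n)v_n=z_{n+1}+\varphi_n(v_n-Tv_n),$$

we have $v_n\rightharpoonup x$, and hence $u_n\rightharpoonup x$, along the same subsequence. Lemma 3.1(ii) gives $x\in\Theta$, and Lemma 2.2 for $I-T$ gives $Tx=x$. Thus $x\in\Omega$ and $\|x\|<\|s^*\|$, a contradiction.

*Step 3: Iteration.* Let $e_n=\max\{\|z_n-s^*\|-\varepsilon,0\}$ and $t_n=e_n+\delta_n$. By (3.2), $\|u_n-s^*\|\le\varepsilon+t_n$. For large $n$, (3.4) therefore gives

$$\|z_{n+1}-s^*\|^2\le\varepsilon^2+(1-\psi_n)(2\varepsilon t_n+t_n^2)\le\big(\varepsilon+\sqrt{1-\psi_n}\;t_n\big)^2.$$

Hence $e_{n+1}\le\sqrt{1-\psi_n}\,e_n+\delta_n$. For all large $m$ and all $n\ge m$, it follows that

$$e_{n+1}\le e_m\exp\Big(-\frac12\sum_{k=m}^n\psi_k\Big)+\sum_{k=m}^\infty\delta_k.$$

Letting $n\to\infty$ and then $m\to\infty$ shows that $e_n\to0$. Thus $\limsup\|z_n-s^*\|\le\varepsilon$. Since $\varepsilon>0$ was arbitrary, $z_n\to s^*$. $\square$

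**Remark 3.2.** Several ingredients are borrowed. Dividing the residual by $\psi_n$ is the device mentioned in connection with [19]. Comparing a penalized norm with the least norm of a solution, as in (3.5), is classical in Tikhonov regularization [10]. The recursion for $e_n$ is of the elementary type treated by Liu [13]. What we add is the arrangement (3.3)–(3.5), in which the failure of (3.4) itself provides the compactness needed to rule it out.

The choice of the origin as anchor is not essential.

**Corollary 3.1.** *Let Assumption 3.1 and (3.1) hold, with $\varphi_n,\psi_n\in(0,1)$ and $\mu>\frac12$, and let $a\in H_1$. Suppose that $\sum\|u_n-z_n\|<\infty$, $v_n=Su_n$ and*

$$z_{n+1}=(1-\varphi_n-\psi_n)v_n+\varphi_nTv_n+\psi_na.$$

*Then $\{z_n\}$ converges strongly to the point of $\Omega$ nearest to $a$.*

*Proof.* For $a=0$, the proof of Theorem 3.2 applies with $\delta_n=\|u_n-z_n\|$. In general, apply this case to $z_n-a$, $u_n-a$, $v_n-a$ and the operators $M_1(\cdot+a)$, $M_2(\cdot+Ba)$, $T(\cdot+a)-a$. The corresponding Yosida approximations are $J_1(\cdot+a)$ and $J_2(\cdot+Ba)$, and the common solution set is $\Omega-a$. $\square$

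## 4. Numerical example

The following example can be computed exactly. It shows that the hypotheses of [9] do not control the ratio

$$\rho_n=\frac{\phi_n\|z_n-z_{n-1}\|}{\psi_n},$$

even at the indices where the error increases.

Let $H_1=H_2=\mathbb R$, $B=T=I$, $M_2=0$ and $\mu_1=\mu_2=1$. Let $M_1$ be the normal cone of $\{1\}$, so that $M_1(1)=\mathbb R$ and $M_1(x)=\emptyset$ for $x\ne1$. Then $J_1x=x-1$, $J_2=0$, $S\equiv1$ and $s^*=1$. Choose $\varphi_n=\phi=\frac12$, $\delta_n=(n+2)^{-2}$, $\phi_n=\bar\phi_n/2$ and

$$\psi_n=\begin{cases}(n+2)^{-1},&n\equiv1\pmod3,\\(n+2)^{-4},&n\equiv2\pmod3,\\(n+2)^{-3},&n\equiv0\pmod3.\end{cases}$$

All hypotheses of [9, Theorem 3.2] hold, and $z_{n+1}=1-\psi_n$ for $n\ge1$, whatever $z_0$ and $z_1$ are.

Let $n$ be a positive multiple of $3$. Then

$$|z_n-s^*|=(n+1)^{-4}<(n+2)^{-3}=|z_{n+1}-s^*|,$$

so $n$ is one of the indices selected in Case II of the proof in [9]. Also,

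$$|z_n-z_{n-1}|=\frac1n-\frac1{(n+1)^4}\ge\frac1{2n}\ge4\delta_n.$$

Hence $\phi_n|z_n-z_{n-1}|=\delta_n/2$ and $\rho_n=(n+2)/2$.

**Table 1.** Exact errors and ratios.

| $n$ | $\lvert z_n-s^*\rvert$ | $\lvert z_{n+1}-s^*\rvert$ | $\rho_n$ |
|---|---|---|---|
| 3 | $1/256$ | $1/125$ | $5/2$ |
| 6 | $1/2401$ | $1/512$ | $4$ |
| 9 | $1/10000$ | $1/1331$ | $11/2$ |
| 12 | $1/28561$ | $1/2744$ | $7$ |

**Observations:**

- The first term on the right of [9, (3.36)] is unbounded in this example, so that estimate does not yield [9, (3.37)].
- Adding the hypothesis $\rho_n\to0$ would exclude this example. Theorem 3.2 covers it, and indeed $z_n\to1$.

## 5. Conclusions

We have proved the weak and strong convergence theorems of [9] for the SVIP and FPP without adding to their hypotheses. After the standard estimate for the self-adaptive step, strong convergence follows from one norm identity, one weak compactness argument and one linear recursion. The inertial displacements need only be summable, and no comparison between them and the weights $\psi_n$ is required.
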